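# Additive Corruption Needs Nearly Quadratic Memory: Sharp Exponents for Corrupted Linear Bandits with Small Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-dimensional contextual (generalized) linear bandits with corruption budget $C$ and horizon $T$, where the learner keeps only $M$ bits between rounds. Known robust algorithms store a $d\times d$ matrix and pay for corruption with an additive term linear in $C$. We prove that such a term is impossible with substantially less memory, and we determine what replaces it. If $M\le d^2/\mathrm{polylog}\,T$, then for every link and every dispersion sequence, every randomized algorithm has regret $\Omega(C^{3/5}T^{2/5})$, even with two arms per round fixed in advance. For the identity link we propose `NE-Sieve`, which uses $\widetilde O(d)$ bits. When arm sets are fixed in advance, its corruption term is $\widetilde O(d^{7/10}C^{3/5}T^{2/5})$ against fully adaptive corruption, so both exponents are exact. If the $K$ arms of each round may instead depend on the learner's memory state, the corruption term is $\Theta(\sqrt{(K\wedge d)CT})$ for all $M$ between $\widetilde O(d)$ and a constant times $d^2$.

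## 1 Introduction

**Corrupted Generalized Linear Bandits.** In a generalized linear bandit (GLB), arm $x$ yields a reward from an exponential family with natural parameter $\langle x,\theta_\star\rangle$, dispersion $g_t$ and mean $\mu(\langle x,\theta_\star\rangle)$. An adversary may alter the rewards by a total amount $C$ (Lykouris et al., 2018).

The standard goal is an *additive* guarantee, in which corruption adds to the regret a multiple of $C$ that does not grow polynomially with $T$. For linear bandits the optimal term is $\widetilde\Theta(dC)$ (Bogunovic et al., 2021; He et al., 2022). Kim, Lee and Yun (2026) obtain an additive term for heteroskedastic GLBs with their one-pass algorithm `HCW-GLB-OMD`. Tani and Futami (2026) treat heavy-tailed linear rewards with a related update.

**Memory.** These algorithms discard past observations, but they keep a $d\times d$ matrix. Their robustness comes from that matrix, which determines the weight of each observation. Gradient-based bandit algorithms keep only a vector (Abe and Long, 1999; Foster and Rakhlin, 2020). For algorithms of that type, Foster et al. (2020) note a corruption term of order $\sqrt{CT}$.

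Memory lower bounds are known for regression (Sharan et al., 2019; Dagan et al., 2019), for convex optimization and feasibility (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026), and for batched multi-armed bandits (Huang et al., 2026). None of these works concerns corruption.

**Table 1.** Corruption terms, without logarithmic factors. Here $D=K\wedge d$, and $\kappa$ is the largest inverse slope of $\mu$. Committed and state-aware arm sets are defined below.

| Result | Storage | Arm sets | Link | Corruption term |
|---|---|---|---|---|
| He et al. (2022) | $d^2$ | adaptive | identity | $dC$ |
| Kim, Lee and Yun (2026) | $d^2$ | adaptive | self-concordant | $d\kappa C$ |
| **Theorem 2(a)** | $d$ | committed | identity | $d^{3/10}D^{2/5}C^{3/5}T^{2/5}$ |
| **Theorem 3** (lower bound) | $\ll d^2$ | committed | any | $C^{3/5}T^{2/5}$ |
| **Theorem 2(b)** | $d$ | state-aware | identity | $\sqrt{DCT}$ |
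| **Theorem 5** (lower bound) | $\ll d^2$ | state-aware | any | $\sqrt{DCT}$ |

**Interaction Protocol.** An *$M$-bit learner* starts round $t$ with a state in $\{0,1\}^M$. It sees $t$ and an arm set $\mathcal X_t$, and plays $x_t\in\mathcal X_t$. The adversary picks $g_t$, sees the reward $r_t$, and picks $c_t$, subject to $\sum_t|c_t|\le C$ almost surely. The learner observes $g_t$ and $\tilde r_t=r_t+c_t$ and writes its next state. Computation and fresh randomness within a round are unrestricted. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\Big].$$

Corruptions and dispersions may always depend on the entire past. We distinguish two ways of choosing arm sets.

- *Committed* arm sets are fixed before play.
- *State-aware* arm sets may depend on the past and on the learner's current state, as in white-box streaming (Ajtai et al., 2022).

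If the state is a function of the observed history, as it is for `HCW-GLB-OMD`, an ordinary adaptive adversary is already state-aware.

**Contributions.** The question we answer is:

> *How much memory does an additive corruption term require, and what does corruption cost a learner that has less?*

1. **Additivity needs nearly quadratic memory.** Every subquadratic learner has regret $\Omega(C^{3/5}T^{2/5})$ (Theorem 3). Hence it has no guarantee of the form $\mathrm{poly}(d)(T^a+C)$, however close $a$ is to $1$ (Corollary 4).

2. **A near-linear-memory algorithm with matching exponents.** `NE-Sieve` replaces the matrix by a cascade of small ensembles trained with noisy gradient steps (Theorems 1 and 2).

3. **A second law for visible states.** With state-aware arm sets, the corruption term is $\sqrt{DCT}$ up to constants (Theorems 2 and 5). Thus, to beat $\sqrt{CT}$ in small memory, the arm sets must be chosen without seeing the state.

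**Notation.** We write $a\wedge b=\min\{a,b\}$ and $\|x\|_P^2=x^\top Px$, and $\mathbf I$ is an identity matrix. The expected divergence from $\rho$ of the conditional law of $X$ given $Z$ is written $\mathrm{KL}(X\mid Z\,\|\,\rho)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants and, in lower bounds, the constants of Assumption 2.

## 2 Assumptions

The first assumption is in force throughout.

**Assumption 1.** All arms and $\theta_\star$ lie in the unit Euclidean ball, and $|\mathcal X_t|\le K$. The learner knows $K\ge2$, $T\ge2$ and $C\in[1,T]$.

The lower bounds use only the following property, which holds for every link considered by Kim, Lee and Yun (2026).

**Assumption 2.** $0<\mu_-\le\dot\mu(z)\le\mu_+$ for all $z\in[-1,1]$.

The upper bounds are for heteroskedastic Gaussian linear rewards.

**Assumption 3.** $r_t\sim\mathcal N(\langle x_t,\theta_\star\rangle,g_t)$, where $0\le g_t\le\sigma^2\le1$ and $\sigma$ is known.

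## 3 Our Algorithm: NE-Sieve

### 3.1 Overview of the Algorithm

The *Noisy Ensemble Sieve* has levels $j=1,\dots,J$, followed by a final stage. Level $j$ estimates rewards to accuracy of order $\Delta_j=2^{-j}$, using sieves $(j,0),\dots,(j,H)$. Each sieve explores a random sample of the arms that reach it. It certifies the arms on which its ensemble agrees and passes the others on.

For a large absolute constant $c_0$, set
$$\iota=\lceil c_0\log(2dKT)\rceil,\quad k=6\iota,\quad H=\lceil\log_2KT\rceil,\quad q_i=2^{i-H},$$
$$N_j=400\,d\iota/\Delta_j^2,\qquad n_j=\lceil2C\sqrt{kN_j}\rceil,$$
$$\Delta_\star=\max\Big\{\Big(\frac{d^3C}{DT}\Big)^{1/5},\frac{\sigma^2}{C}\Big\},\qquad J=\max\{0,\lfloor\log_2(1/\Delta_\star)\rfloor\}.$$

The final stage uses the following published result.

**Lemma 1** (Foster et al., 2020, Lemma 2)**.** *For every finite $\mathcal A\subset\mathbb R^d$, $\bar\theta\in\mathbb R^d$ and $\gamma>0$, there is a distribution $p$ on $\mathcal A$ such that, for all $\theta$,*
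$$\max_{x'\in\mathcal A}\mathbb E_{x\sim p}\langle x'-x,\theta\rangle\le\frac{\dim\mathcal A}{\gamma}+\frac\gamma4\,\mathbb E_{x\sim p}\langle x,\theta-\bar\theta\rangle^2,$$
*where $\dim\mathcal A$ is the affine dimension.*

Set $V=1+\sigma\sqrt T+C\Delta_J$, $\gamma=\sqrt{DT/V}$ and $\eta=1/(6+\sigma\sqrt T)$. Let $\psi$ clip a number to $[-4\Delta_J-\sigma,\,4\Delta_J+\sigma]$.

**Algorithm 1 (`NE-Sieve`).** Give each sieve independent vectors $w^1,\dots,w^k\sim\mathcal N(0,\mathbf I)$, and set $\hat\theta=0$. In round $t$, set $\mathcal A=\mathcal X_t$ and $\hat y\equiv0$.

1. For $j=1,\dots,J$:
   - Set $\mathcal U=\mathcal A$. For $i=0,\dots,H$:
     - *Explore.* With probability $1\wedge q_i|\mathcal U|$, play a uniform arm of $\mathcal U$, give the observation to sieve $(j,i)$, and end the round.
     - *Certify.* Otherwise, consider each $x\in\mathcal U$ for which the vectors of sieve $(j,i)$ satisfy $\max_a\langle x,w^a\rangle-\min_a\langle x,w^a\rangle\le\Delta_j$. Set $\hat y(x)=\langle x,w^1\rangle$ and remove $x$ from $\mathcal U$.
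   - *Eliminate.* Keep in $\mathcal A$ only the arms with $\hat y(x)\ge\max_{\mathcal A}\hat y-4\Delta_j$.
2. Let $\bar\theta$ be the projection of $\hat\theta$ onto
$$\{\theta:\|\theta\|\le1,\ |\langle x,\theta\rangle-\hat y(x)|\le2\Delta_J\ \text{ for all }x\in\mathcal A\},$$
or onto the unit ball if this set is empty. Play $x_t\sim p$ from Lemma 1, and set $\hat\theta\leftarrow\bar\theta-\eta\,\psi(\langle x_t,\bar\theta\rangle-\tilde r_t)\,x_t$.

*Sieve update.* A sieve at level $j$ adds independent $\mathcal N(0,\sigma^2-g_t)$ noise to each observed reward, obtaining $r'_t$. After each batch $\mathcal B$ of $n_j$ observations, it sets
$$w^a\leftarrow w^a-\frac1{n_j}\sum_{t\in\mathcal B}x_t\big(\langle x_t,w^a\rangle-r_t'\big)+\zeta^a,\qquad\zeta^a\sim\mathcal N(0,\mathbf I/N_j),\tag{1}$$
independently for each $a$. The sums are accumulated online.

Since $q_H=1$, a round that gets past a level has had all its active arms certified there.

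**Storage.** Each sieve stores $2k$ vectors and a counter. Vector entries are rounded to multiples of $e^{-\iota}$ and capped at $\pm e^{\iota}$. The total is $O(d\iota^4)$ bits.

### 3.2 Corruption-Robust Confidence Intervals

The next theorem is stated for the algorithm without the cap. Appendix B shows that the cap is harmless.

**Theorem 1.** *Under Assumption 3 and with committed arm sets, the following hold with probability at least $1-1/T$.*

1. *Every estimate issued at level $j$ satisfies $|\hat y(x)-\langle x,\theta_\star\rangle|\le2\Delta_j$.*
2. *Every sieve at level $j$ explores at most $2n_jN_j$ times.*

The proof is in Appendix A. It shows that each sieve halves the bound on the number of arms passed on. The next sieve can then double the sampling rate at the same cost.

### 3.3 Technical Novelties Worth Noting

**Two feedback loops.** The spread of an ensemble measures its error only if the training arms are independent of the ensemble's randomness. This can fail in two ways.

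First, an ensemble could select its own training data. The cascade prevents this, because each sieve is fed only by earlier ones.

Second, the adversary could learn a later ensemble and then steer its input by corrupting an earlier one. The noise $\zeta^a$ prevents this. All corruptions together shift that noise by at most one standard deviation. A single change of measure therefore removes the adversary from the whole cascade.

**Antecedents.** The levels follow Auer (2002), the ensembles follow Lu and Van Roy (2017), and repeated halving follows Cohen et al. (2015). Using privacy noise against an adaptive adversary is an idea of Hassidim et al. (2020). There the noise hides the algorithm's randomness, while here it hides the adversary's influence.

## 4 Regret Upper Bound

**Theorem 2.** *Suppose Assumption 3 holds, and let $R_0=\sqrt{DT}\,(1+\sigma^2T)^{1/4}$.*

*(a) With committed arm sets, `NE-Sieve` uses $O(d\iota^4)$ bits and*
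$$\mathbb E\,\mathrm{Reg}(T)\lesssim R_0+\iota^3\,d^{3/10}D^{2/5}\,C^{3/5}T^{2/5}.$$

*(b) With state-aware arm sets, `NE-Sieve` run with $J=0$ uses $O(d\iota)$ bits and*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim R_0+\sqrt{DCT}.$$

Part (b) is a light adaptation of `SquareCB.Lin` (Foster et al., 2020). We include it because Theorem 5 shows that it is optimal.

**Proof Sketch of Theorem 2.** We ignore factors of $d$. Certifying accuracy $\Delta$ takes $1/\Delta^2$ gradient steps. Each step needs $C/\Delta$ pulls of cost $\Delta$, so the total is $C/\Delta^2$. Once accuracy $\Delta$ is certified, corruption adds only $C\Delta$ to the squared error of the final stage, which costs regret $\sqrt{CT\Delta}$. The two costs balance at $\Delta=(C/T)^{1/5}$. Appendix B gives the proof.

## 5 Regret Lower Bounds

In this section Assumption 2 holds, and $c>0$ is a small absolute constant. The dispersions form an arbitrary valid sequence, which the learner may know in advance.

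**Theorem 3** (Committed Arm Sets)**.** *Suppose $d\le M\le c\,d^2/\log^5T$. For every $M$-bit learner there are a parameter $\theta_\star$, committed arm sets of size at most two, and an adversary with budget $C$ such that*
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim C^{3/5}T^{2/5}.$$

**Corollary 4.** *Fix $a\in[0,1)$ and $b>0$. Suppose an algorithm guarantees $\mathbb E\,\mathrm{Reg}(T)\le d^b(T^a+C)$ for all $T$ and $C$ on such instances. Then, for large $d$, it uses $\Omega_{a,b}(d^2/\log^5d)$ bits at some horizon polynomial in $d$.*

*Proof.* Take $T=\lceil d^{3b/(1-a)}\rceil$ and $C=T^a$. With at most $cd^2/\log^5T$ bits, Theorem 3 gives regret $\gtrsim d^{6b/5}T^a$. For large $d$ this exceeds $2d^bT^a$. ∎

**Theorem 5** (State-Aware Arm Sets)**.** *Suppose $1\le M\le c\,d^2$ and $DC\le T$. For every $M$-bit learner there are a parameter $\theta_\star$, state-aware arm sets of size at most $K$, and an adversary with budget $C$ such that*
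$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\sqrt{DCT}.$$

**Tightness.** Corollary 4 shows that the quadratic storage of `HCW-GLB-OMD` is necessary, up to logarithmic factors, for its additive guarantee.

Now take the identity link, and let $M$ lie between the storage of Theorem 2 and the limit in the corresponding lower bound.

- With committed arm sets and $C\ge T^{1/6}(1+\sigma^2T)^{5/12}$, the minimax regret is $C^{3/5}T^{2/5}$ up to a factor $\widetilde O(d^{7/10})$. The theorems allow $d=\mathrm{polylog}\,T$, in which case this factor is polylogarithmic.
- With state-aware arm sets and $1+\sigma\sqrt T\le C\le T/D$, the minimax regret is $\Theta(\sqrt{DCT})$.

**Proof Sketch of Theorem 3.** We build $N$ unit vectors, possibly far more than $d$, whose natural parameters have size about $N^{-1/2}$. A small-memory learner cannot predict their signs. Each vector is offered against the zero arm for $T/N$ rounds.

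If the learner tests the apparently bad vectors for long enough to outlast the budget, it pays $NC$. Otherwise the adversary disguises one good vector, and the learner pays $TN^{-3/2}$. We take $N\approx(T/C)^{2/5}$.

The nested hidden subspaces in the construction are inspired by Blanchard (2024). Treating memory as advice about a hidden subspace goes back to Marsden et al. (2022). The proof is in Appendix C.

**Proof Sketch of Theorem 5.** All arms come from a hidden subspace $W$ and are bad. The good direction $v$ is orthogonal to $W$. Given the learner's state, a fresh direction in $W$ and the vector $v$ are both nearly uniform. Optimal transport then produces an arm close to $v$ that has exactly the law of an ordinary arm, given the state. The adversary masks the few pulls that this arm receives. The proof is in Appendix D.

## 6 Conclusion

An additive corruption term requires nearly quadratic memory. Below that threshold, the cost of corruption in linear bandits scales as $C^{3/5}T^{2/5}$ for committed arm sets and as $\sqrt{CT}$ for state-aware ones.

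Three questions remain open:

- the exact power of $d$ for committed arm sets;
- a matching upper bound for nonlinear links;
- the rate when arm sets adapt to past actions but cannot see a private state, which lies between our two rates.

## A Proof of Theorem 1: Corruption-Robust Confidence Intervals

**Step (i): Removing the adversary.** From now on, $w^a$ denotes the vector just before it is rounded for storage. Let $\xi_t$ be the reward noise plus the added noise. Given the history up to the choice of $g_t$, it has law $\mathcal N(0,\sigma^2)$. Update (1) becomes
$$w^a\leftarrow w^a-\frac1{n_j}\sum_{t\in\mathcal B}x_t\big(\langle x_t,w^a-\theta_\star\rangle-\xi_t\big)+\tilde\zeta^a,\qquad\tilde\zeta^a=\zeta^a+h^a.\tag{2}$$
Here $h^a$ is $n_j^{-1}\sum_{t\in\mathcal B}c_tx_t$ plus the rounding errors of the previous iterate and of the accumulator. It is determined before $\zeta^a$ is drawn.

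Let $C_{\mathcal B}=\sum_{t\in\mathcal B}|c_t|$. Batches are disjoint, so
$$\sum_{\mathcal B}\frac{kN_jC_{\mathcal B}^2}{n_j^2}\le\sum_{\mathcal B}\frac{C_{\mathcal B}^2}{4C^2}\le\frac14.$$
The rounding part of each $h^a$ has norm at most $2T\sqrt d\,e^{-\iota}$. For large $c_0$ it follows that $\sum N_j\|h^a\|^2\le1$, where the sum runs over all sieves, batches and ensemble members.

Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\sum N_j\langle h^a,\zeta^a\rangle-\tfrac12\sum N_j\|h^a\|^2\Big).$$
Under $\mathbb Q$, each $\tilde\zeta^a$ has law $\mathcal N(0,\mathbf I/N_j)$ given the past, and all other conditional laws are unchanged. Moreover,
$$\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\exp\Big(\sum N_j\langle2h^a,\tilde\zeta^a\rangle-\tfrac12\sum N_j\|2h^a\|^2\Big)\exp\Big(\sum N_j\|h^a\|^2\Big).$$
The first factor has $\mathbb Q$-mean one. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
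$$\mathbb P(\mathcal E)\le\sqrt{e\,\mathbb Q(\mathcal E)}.\tag{3}$$

Give each sieve, in each round, its own sampling randomness, its own $\xi$ and its own $\tilde\zeta^a$, filling unused slots with independent dummies. Under $\mathbb Q$, these variables and the initial vectors are mutually independent. The arm sets are committed, so by (2) every decision of a sieve depends only on its own variables and those of earlier sieves.

Work under $\mathbb Q$. Fix a sieve $(j,i)$ and condition on the variables of all earlier sieves. This fixes the sets $\mathcal U_t$ that reach it, with $\mathcal U_t=\emptyset$ if the round ends earlier. Call $(t,x)$ with $x\in\mathcal U_t$ an *input pair*. We drop the indices of $\Delta_j,N_j,n_j,q_i$.

**Step (ii): Accuracy.** Condition also on the sieve's sampling randomness. This fixes the matrices $\Sigma_b=n^{-1}\sum_{t\in\mathcal B_b}x_tx_t^\top\preceq\mathbf I$. After $b$ batches, (2) gives
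$$w^a-\theta_\star=-B_b\theta_\star+\nu_b+u_b^a,\qquad B_b=(\mathbf I-\Sigma_b)\cdots(\mathbf I-\Sigma_1).$$

The vector $\nu_b$ collects the reward noise. It is centered Gaussian with covariance at most $(\sigma^2/n)\mathbf I$, by induction from $(\mathbf I-\Sigma_b)^2+\Sigma_b\preceq\mathbf I$.

The vectors $u_b^1,\dots,u^k_b$ are independent with law $\mathcal N(0,P_b)$, where
$$P_0=\mathbf I,\qquad P_b=(\mathbf I-\Sigma_b)P_{b-1}(\mathbf I-\Sigma_b)+\mathbf I/N\succeq B_bB_b^\top.$$
In particular, $|\langle x,B_b\theta_\star\rangle|\le\|x\|_{P_b}$.

Fix an input pair, and let $P,\nu,u^a$ be the values current at that round. Since $C\Delta\ge\sigma^2$, we have $n\ge8\iota\sigma^2/\Delta^2$. A standard normal is below $1$ with probability less than $e^{-1/6}$. So, except with probability $(2k+4)e^{-\iota}$,
$$\max_a\langle x,u^a\rangle\ge\|x\|_P,\qquad\min_a\langle x,u^a\rangle\le-\|x\|_P,$$
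$$\max_a|\langle x,u^a\rangle|\le\sqrt{2\iota}\,\|x\|_P,\qquad|\langle x,\nu\rangle|\le\Delta/2.$$

On this event, $\langle x,\theta_\star\rangle$ is within $\Delta/2$ of the interval spanned by the predictions $\langle x,w^a\rangle$. Rounding moves each prediction by at most $\Delta/4$. A certified estimate therefore has error at most $2\Delta$, which is claim 1.

On the same event, an arm that fails certification has unrounded spread above $\Delta/2$. Hence
$$\|x\|_P^2>\Delta^2/(32\iota).\tag{4}$$
Call an input pair *wide* if (4) holds. This property depends on the sieve's own variables only through its sampling in earlier rounds.

**Step (iii): Halving.** We now stop conditioning on the sampling. Put $m=nN$. We show by induction on $i$ that there are at most $m/q_i$ input pairs. This holds for $i=0$ because $1/q_0\ge KT$.

Assume it holds for $i$. The number of explorations is a sum of independent Bernoulli variables with mean at most $m$. It is at most $2m$ except with probability $e^{-m/3}$, which is claim 2.

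There are then at most $2N$ complete batches. Since $(\mathbf I-\Sigma_b)^2\preceq\mathbf I-\Sigma_b$,
$$\operatorname{tr}P_b\le\operatorname{tr}P_{b-1}-\operatorname{tr}(\Sigma_bP_{b-1})+d/N,\qquad\text{so}\qquad\sum_b\operatorname{tr}(\Sigma_bP_{b-1})\le3d.$$
By (4), and allowing for one incomplete batch, the number of explored wide pairs is at most $96nd\iota/\Delta^2+n\le m/4$.

Let $X_t$ indicate that a wide pair is explored in round $t$, and let $p_t$ be its conditional mean. The process $\exp\sum_t((1-e^{-1})p_t-X_t)$ is a supermartingale. So, except with probability $e^{-\iota}$,
$$\sum_tp_t\le\frac{m/4+\iota}{1-e^{-1}}\le\frac m2.$$

A round with $q|\mathcal U_t|\ge1$ passes nothing on. Any other round contains exactly $p_t/q$ wide pairs, and only wide pairs are passed on. The next sieve thus receives at most $m/(2q_i)=m/q_{i+1}$ pairs.

For large $c_0$, a union bound over all sieves and pairs bounds the $\mathbb Q$-probability of any failure by $1/(eT^2)$. Inequality (3) completes the proof. ∎

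## B Proof of Theorem 2: Regret Upper Bound

**The cap.** With probability at least $1-1/T$, every Gaussian coordinate drawn has absolute value at most $\sqrt{2\iota}$. Since $\|\mathbf I-\Sigma_b\|\le1$ and $C\le T$, every stored entry is then below $e^\iota$ for large $c_0$. Regret never exceeds $2T$. Hence the cap and the failure event of Theorem 1 together cost $O(1)$ in expectation.

**Exploration rounds.** While all estimates are accurate, elimination keeps the best arm. Arms that survive level $j$ have gap at most $8\Delta_j$, so arms that enter it have gap at most $16\Delta_j$. By Theorem 1, exploration costs at most
$$\sum_{j=1}^J(H+1)\cdot2n_jN_j\cdot16\Delta_j\lesssim\frac{\iota^3d^{3/2}C}{\Delta_\star^2}\le\iota^3d^{3/10}D^{2/5}C^{3/5}T^{2/5}.\tag{5}$$

**Final-stage rounds.** Let $\mathcal T$ be the set of final-stage rounds by which no inaccurate estimate has been issued. It is an initial segment of the final-stage rounds, and membership is decided before $x_t$ is drawn. When $J=0$, every round belongs to $\mathcal T$, for any choice of arm sets.

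Write $\Delta=\Delta_J$ and fix $t\in\mathcal T$. The projection set contains $\theta_\star$. So projection does not increase the distance to $\theta_\star$, and $e_t=\langle x_t,\bar\theta-\theta_\star\rangle$ satisfies $|e_t|\le4\Delta$.

Let $\xi\sim\mathcal N(0,g_t)$ be the reward noise. The map $e\mapsto\mathbb E\psi(e-\xi)$ vanishes at $0$. On $[-4\Delta,4\Delta]$ its slope is at least $\mathbb P(|\xi|\le\sigma)\ge2/3$. Thus, given the past, $x_t$ and $g_t$,
$$e_t\,\mathbb E\psi(e_t-\xi)\ge\tfrac23e_t^2,\qquad\mathbb E\psi(e_t-\xi)^2\le e_t^2+\sigma^2.$$

The update uses $\psi(e_t-\xi)+c_t'$, where $|c'_t|\le|c_t|\wedge(8\Delta+2\sigma)$. Considering the cases $4\Delta\ge\sigma$ and $4\Delta<\sigma$ gives $c_t'^2\le16\Delta|c_t|+16\sigma^2$.

The gradient step therefore changes the squared distance to $\theta_\star$, in conditional expectation, by at most
$$-\tfrac43\eta e_t^2+8\eta\Delta\,\mathbb E|c_t|+2\eta^2(e_t^2+\sigma^2)+32\eta^2(\Delta\,\mathbb E|c_t|+\sigma^2).$$
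The initial squared distance is at most $1$, and rounding adds at most $1$ in total. Summing over $\mathcal T$ and using $\eta\le1/6$,
$$\mathbb E\sum_{t\in\mathcal T}e_t^2\le\frac2\eta+14\Delta C+34\eta\sigma^2T\lesssim V.$$
By Lemma 1, the expected regret on $\mathcal T$ is $\lesssim DT/\gamma+\gamma V\lesssim\sqrt{DTV}$.

For (b), $\Delta_J=1$ and there are no exploration rounds. For (a), $\Delta_J\le2\Delta_\star$ gives
$$V\lesssim1+\sigma\sqrt T+C\,(d^3C/(DT))^{1/5},$$
and adding (5) proves the claim. ∎

## C Proof of Theorem 3: Committed Arm Sets

The proof uses the following lemma, together with the two technical lemmas of Appendix E.

**Lemma 2** (Unpredictable Stream)**.** *Assume the conditions of Theorem 3, and let $1\le N^\ast\le T$ be an integer. There are $N\in[N^\ast/2,N^\ast]$, a random $\theta_\star$ in the unit ball and random unit vectors $z_1,\dots,z_N$ with the following property.*

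*Put $y_b=\langle z_b,\theta_\star\rangle$ and $\varepsilon=1/(100\sqrt N)$. Let $s_1,s_2,\dots$ be $M$-bit states, where $s_1$ is independent of the construction and $s_{b+1}$ is a function of $(b,s_b,z_b,y_b)$ and fresh randomness. Then*
$$\frac1N\sum_{b=1}^N\mathrm{KL}\big(y_b\mid s_b,z_b\,\|\,\mathcal N(0,\varepsilon^2)\big)\le10^{-3}.$$

**Construction.** Apply Lemma 2 with $N^\ast=\lceil(T/C)^{2/5}\rceil$. Form $N$ blocks of $n=\lfloor T/N\rfloor$ rounds. Offer $\{0,z_b\}$ throughout block $b$, and offer $\{0\}$ in leftover rounds. Set
$$h=\Big\lfloor\frac{C}{800\mu_+\varepsilon}\wedge\frac n2\Big\rfloor.$$

Let $s_b$ be the learner's state at the start of block $b$ in the uncorrupted run. These states satisfy the hypothesis of Lemma 2.

Let $\pi_b(s,z,a)$ be the probability that the learner pulls $z$ more than $h$ times in block $b$, when it starts from state $s$ and $z$ has natural parameter $-a$ without corruption. Define
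$$\alpha_b=\mathbb E\big[\mathbf 1\{-y_b\in[\varepsilon,2\varepsilon]\}\,\pi_b(s_b,z_b,|y_b|)\big],$$
$$\beta_b=\mathbb E\big[\mathbf 1\{y_b\in[\varepsilon,2\varepsilon]\}\,(1-\pi_b(s_b,z_b,|y_b|))\big].$$

If $y_b$ were an independent $\mathcal N(0,\varepsilon^2)$ variable, symmetry would give $\alpha_b+\beta_b=\mathbb P(1\le\mathcal N(0,1)\le2)>0.135$. The two integrands sum to a function with values in $[0,1]$. Pinsker's inequality and Lemma 2 therefore give
$$\frac1N\sum_b(\alpha_b+\beta_b)\ge0.135-\sqrt{10^{-3}/2}\ge0.11.$$

**Case 1: the average of $\alpha_b$ is at least $0.055$.** The uncorrupted run has expected regret at least
$$0.055\,N(h+1)\,\mu_-\varepsilon\gtrsim NC\wedge n\varepsilon.$$

**Case 2: some $\beta_b$ is at least $0.055$.** The adversary acts only in block $b$, and only if $y_b\in[\varepsilon,2\varepsilon]$. It uses Lemma 4 to disguise the parameter $y_b$ as $-y_b$. Since $4\varepsilon\mu_+h/C\le0.005$, with probability at least $0.05$ we have $y_b\ge\varepsilon$ and at most $h\le n/2$ pulls of $z_b$. The expected regret is $\gtrsim n\varepsilon$.

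Both $NC$ and $n\varepsilon\gtrsim TN^{-3/2}$ are $\gtrsim C^{3/5}T^{2/5}$. Some realization of $(\theta_\star,z_1,\dots,z_N)$ attains the average, and that realization is the committed instance. ∎

### C.1 Proof of Lemma 2: Unpredictable Stream

**Parameters.** Let
$$L_0=\lceil\log_2T\rceil,\quad p=10^4L_0,\quad m=\Big\lfloor\frac{d}{(L_0+1)p^2}\Big\rfloor,\quad\nu=pm,\quad\ell=p^2m.$$
The hypothesis implies $d\ge c^{-1}\log^5T$. For small $c$ we thus have $m\ge1$ and $M\le pm^2$.

If $N^\ast\ge\ell$, let $L=\lfloor\log_2(N^\ast/\ell)\rfloor\le L_0$. Otherwise replace $\ell$ by $N^\ast$ and let $L=0$. Put $N=\ell2^L$ and $v_j=10^{-4}/(\ell2^j)$, so that $v_L=\varepsilon^2$.

**The tree.** Let $[U_\emptyset,E_1,\dots,E_L]$ be a uniformly random $d\times(L+1)\ell$ matrix with orthonormal columns, split into blocks of $\ell$ columns. Independently, draw $Y_\emptyset$ from $\mathcal N(0,v_0\mathbf I_\ell)$ conditioned on the unit ball. Set $\theta_\star=U_\emptyset Y_\emptyset$.

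For each binary word $w$ of length $j<L$, draw an independent Haar matrix $O_w\in\mathrm O(2\ell)$ and set
$$[U_{w0},U_{w1}]=[U_w,E_{j+1}]\,O_w.$$
The stream lists the columns of the leaves $U_w$, $|w|=L$, in lexicographic order.

Write $Y_w=U_w^\top\theta_\star$. Since $E_{j+1}^\top\theta_\star=0$,
$$(Y_{w0},Y_{w1})=A_wY_w,\tag{6}$$
where $A_w$ consists of the first $\ell$ columns of $O_w^\top$.

For $|w|=j$, let $S_w$ be the state just before the first vector below $w$. Put
$$F_w=[U_w,E_{j+1},\dots,E_L],\qquad k_w=\mathrm{KL}\big(Y_w\mid F_w,S_w\,\|\,\mathcal N(0,v_j\mathbf I)\big).$$
By Markov's inequality, $k_\emptyset\le-\log(1-10^{-4})\le2\cdot10^{-4}$.

**One split.** Fix $w$ with $|w|=j<L$, and let
$$G=[U_{w0},U_{w1},E_{j+2},\dots,E_L]=F_w\operatorname{diag}(O_w,\mathbf I).$$

The matrix $O_w$ is independent of $(F_w,Y_w,S_w)$, since no earlier vector depends on it. The frame $F_w$ is uniform, so its law is invariant under right multiplication by orthogonal matrices. Hence $G$ is independent of $O_w$, and
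$$\mathrm{KL}(A_w\mid G,S_w\,\|\,\mathrm{Haar})\le I(O_w;S_w\mid G)\le M.$$

Conditioning on $(G,O_w,S_w)$ is the same as conditioning on $(F_w,O_w,S_w)$. By the independence above and convexity of divergence,
$$\mathrm{KL}\big(Y_w\mid G,S_w,A_w\,\|\,\mathcal N(0,v_j\mathbf I)\big)\le k_w.$$

Apply Lemma 3 conditionally on $(G,S_w)$ and use (6):
$$\mathrm{KL}\big(Y_{w0},Y_{w1}\mid G,S_w\,\|\,\mathcal N(0,v_{j+1}\mathbf I)\big)\le\frac Mm+\Big(1+\frac p{p-1}\Big)k_w+\frac{2\ell}p.\tag{7}$$

By the chain rule, the left side of (7) is a sum of two terms.

- The first is the divergence of $Y_{w0}$ given $(G,S_w)$. It is at least $k_{w0}$, because $S_{w0}=S_w$ and $G$ contains $F_{w0}$.
- The second is the divergence of $Y_{w1}$ given $(G,S_w,Y_{w0})$. By (6), $S_{w1}$ is a function of $(S_w,F_{w0},Y_{w0})$, the rotations in the subtree of $w0$, and fresh randomness. The last two are independent of $(G,S_w,Y_{w0},Y_{w1})$. By data processing, this term is at least $k_{w1}$.

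**Induction.** Let $\delta_j=(\ell2^j)^{-1}\sum_{|w|=j}k_w$. Since $M/m\le\ell/p$, inequality (7) gives $\delta_{j+1}\le(1+1/p)\delta_j+2/p$. Therefore
$$\delta_L+2\le(1+1/p)^L(\delta_0+2)\le e^{10^{-4}}(2+2\cdot10^{-4}),$$
so $\delta_L\le10^{-3}$.

Finally, apply the chain rule to the coordinates of $Y_w$ at a leaf. The state before each column is a randomized function of $S_w$, $U_w$ and the earlier coordinates. By data processing, $k_w$ is at least the sum of $\mathrm{KL}(y_b\mid s_b,z_b\,\|\,\mathcal N(0,\varepsilon^2))$ over the columns of that leaf. Summing over leaves proves the lemma. ∎

## D Proof of Theorem 5: State-Aware Arm Sets

**Construction.** Let $k=\lfloor D/2\rfloor$ and $\ell=2\lfloor d/8\rfloor$. Fix a subspace $F\subset\mathbb R^d$ of dimension $2\ell+k-1$ and a unit vector $e_0\perp F$. Draw a uniform subspace $W\subset F$ of dimension $\ell+k-1$, and then a uniform unit vector $v\in F\cap W^\perp$. For unit $u\in F$, set
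$$\theta_\star=\frac{3v-e_0}4,\qquad x(u)=\frac{u+e_0}2.$$
The natural parameter of $x(u)$ is $(3\langle u,v\rangle-1)/8$. It equals $-1/8$ for $u\in W$, and lies in $[1/8,1/4]$ when $\langle u,v\rangle\ge2/3$.

Use $N=\lceil\sqrt{T/(kC)}\rceil$ blocks of $n=\lfloor T/N\rfloor\ge\sqrt{kCT}/4$ rounds. Put
$$h=\Big\lfloor\frac C{4\mu_+}\wedge\frac n2\Big\rfloor.$$

In the *clean run*, each block offers $\{0,x(u_1),\dots,x(u_k)\}$ for a fresh uniform orthonormal frame $u_1,\dots,u_k$ in $W$. Leftover rounds offer $\{0\}$.

Suppose that in every block, each $x(u_i)$ is pulled more than $h$ times with probability at least $1/2$. Then the clean run has expected regret at least $Nk(h+1)\mu_-/16\gtrsim\sqrt{kCT}$, and we are done.

Otherwise, fix a block and an index $i$ for which this probability is below $1/2$. Let $s$ be the state at the start of that block, and put $Z=(s,(u_{i'})_{i'\ne i})$.

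**Coupling the arms.** Given the other $k-1$ vectors, identify their orthogonal complement in $F$ with $\mathbb R^{2\ell}$. Within it, $W$ cuts out a uniform $\ell$-dimensional subspace, whose complement is $F\cap W^\perp$. Let $A$ and $A'$ be uniform orthonormal bases of these two subspaces.

Each basis is Haar given the other vectors. Since $s$ has $M$ bits, each has expected divergence at most $M$ from Haar given $Z$.

The frame is fresh, and the clean rewards do not depend on $v$. So, given $Z$, the vectors $u_i$ and $v$ have the laws of the directions of $Ay$ and $A'y$, where $y\sim\mathcal N(0,\mathbf I_\ell)$ is independent.

Apply Lemma 3 with $m=\lceil\sqrt M\rceil$ and $\nu=\ell/2$, which is allowed for small $c$. Given $Z$, each of $Ay$ and $A'y$ has expected divergence at most $M/m+4m\le9\sqrt M$ from $\mathcal N(0,\mathbf I/2)$.

Talagrand's (1996) inequality states that
$$W_2^2\big(\rho,\mathcal N(0,\mathbf I/2)\big)\le\mathrm{KL}\big(\rho\,\|\,\mathcal N(0,\mathbf I/2)\big)$$
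for every law $\rho$. By the triangle inequality for $W_2$, the two conditional laws have a coupling $(z,z')$ with $\mathbb E\|z-z'\|^2\le36\sqrt M$.

Since $\|z\|^2\sim\chi^2_\ell$, the inequalities of Chebyshev and Markov give
$$\mathbb P\big(\|z-z'\|>\|z\|/2\big)\le\frac{8+288\sqrt M}{\ell}\le0.1$$
for small $c$. Outside this event, the angle between $z$ and $z'$ is at most $\pi/6$.

An adversary who knows $Z$ and $v$ can therefore sample, from this coupling, a unit vector $u'$ such that
$$(Z,u')\overset{\rm law}{=}(Z,u_i),\qquad\mathbb P(\langle u',v\rangle\ge2/3)\ge0.9.$$

**Indistinguishability and regret.** The adversary follows the clean run up to the chosen block, and then offers $x(u')$ in place of $x(u_i)$. If $x(u')$ had parameter $-1/8$, the equality in law shows that it would be pulled more than $h$ times with probability below $1/2$.

When $\langle u',v\rangle\ge2/3$, the adversary uses Lemma 4 to disguise the true parameter as $-1/8$. The budget term in that lemma is at most $3h\mu_+/(8C)\le0.1$. The other arms need no corruption.

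Thus, with probability at least $0.5-0.1-0.1=0.3$, the arm $x(u')$ has parameter at least $1/8$ and is pulled at most $n/2$ times. All other arms have parameter at most $0$. The expected regret is at least $0.3\,n\mu_-/16\gtrsim\sqrt{DCT}$, and some value of $\theta_\star$ attains this average. ∎

## E Technical Lemmas

**Lemma 3** (Splitting)**.** *Let $m\ge1$ and $4m\le\nu<\ell$ be integers, and let $v>0$. Let $A$ be a random $2\ell\times\ell$ matrix with orthonormal columns and let $y$ be a random vector in $\mathbb R^\ell$, with any joint law. Put $k=\mathrm{KL}(y\mid A\,\|\,\mathcal N(0,v\mathbf I))$. Then*
$$\mathrm{KL}\big(Ay\,\|\,\mathcal N(0,\tfrac v2\mathbf I)\big)\le\frac{\mathrm{KL}(A\,\|\,\mathrm{Haar})}m+\Big(1+\frac\ell{\ell-\nu}\Big)k+\frac{2\ell m}\nu.$$

*Proof.* Rescale to $v=1$, and assume the right side is finite. For positive definite $m\times m$ matrices, put
$$\Phi(G)=\operatorname{tr}G-\log\det G-m\ge0.$$

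For $n\ge m$, let $\mathcal W_n$ be the law of $X^\top X/n$, where $X$ is an $n\times m$ standard Gaussian matrix. This Wishart law has density
$$a_n^{-1}e^{-n\Phi(G)/2}(\det G)^{-(m+1)/2}.$$
The normalizer $a_n$ decreases with $n$, because $\Phi\ge0$. Bartlett's decomposition, Jensen's inequality and $\mathbb E[1/\chi^2_r]=1/(r-2)$ give
$$\mathbb E_{\mathcal W_\nu}\Phi=\sum_{i=0}^{m-1}\mathbb E\log\frac{\nu}{\chi^2_{\nu-i}}\le m\log\frac{\nu}{\nu-m-1}\le\frac{4m^2}\nu.\tag{8}$$

Let the columns of $Y\in\mathbb R^{\ell\times m}$ be conditionally independent copies of $y$ given $A$. Put $Z=AY$ and $G=Y^\top Y/\ell=Z^\top Z/\ell$. Convexity and data processing give $\mathrm{KL}(G\,\|\,\mathcal W_\ell)\le mk$.

For $f=(\ell-\nu)\Phi/2$, Jensen's inequality gives
$$\log\mathbb E_{\mathcal W_\ell}e^f=\log\frac{a_\nu}{a_\ell}=-\log\mathbb E_{\mathcal W_\nu}e^{-f}\le\mathbb E_{\mathcal W_\nu}f.$$
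The Donsker–Varadhan inequality and (8) then yield
$$\mathbb E\Phi(G)\le\frac{2mk}{\ell-\nu}+\frac{4m^2}\nu.\tag{9}$$

Let $R$ be the law of $AY$ when $A$ is Haar and $Y$ is an independent standard Gaussian matrix. Let $\Gamma$ be the law of a $2\ell\times m$ matrix with independent $\mathcal N(0,1/2)$ entries.

Both laws are invariant under left multiplication by $\mathrm O(2\ell)$, so they have the same conditional law given $G$. The law of $G$ is $\mathcal W_\ell$ under $R$ and $\mathcal W_{2\ell}$ under $\Gamma$. Hence
$$\frac{dR}{d\Gamma}=\frac{a_{2\ell}}{a_\ell}e^{\ell\Phi(G)/2}\le e^{\ell\Phi(G)/2}.$$

Since $\Gamma$ is a product over columns, superadditivity and then data processing give
$$m\,\mathrm{KL}\big(Ay\,\|\,\mathcal N(0,\mathbf I/2)\big)\le\mathrm{KL}(Z\,\|\,\Gamma)\le\mathrm{KL}(Z\,\|\,R)+\frac\ell2\mathbb E\Phi(G)\le\mathrm{KL}(A\,\|\,\mathrm{Haar})+mk+\frac\ell2\mathbb E\Phi(G).$$
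Substitute (9) and divide by $m$. ∎

**Lemma 4** (Masking)**.** *Fix a block of rounds, an arm set and a starting state. Consider two environments that differ only in the natural parameter of one arm $x$, which is $z_-$ or $z_+$ with $-1\le z_-<z_+\le1$. Let $\pi$ be the probability that $x$ is pulled more than $h$ times in the uncorrupted $z_-$ environment.*

*In the $z_+$ environment, an adversary with budget $C$ can keep the number of pulls of $x$ at most $h$ with probability at least*
$$1-\pi-\frac{h\mu_+(z_+-z_-)}{C}.$$

*Proof.* We use the reward coupling of Kim, Lee and Yun (2026, proof of Theorem 4). At equal dispersion, the likelihood ratio of the two reward laws is increasing. The quantile coupling therefore turns a $z_+$ reward into a $z_-$ reward that is no larger. Its expected cost is $\mu(z_+)-\mu(z_-)\le\mu_+(z_+-z_-)$.

Apply this replacement to the first $h$ pulls of $x$. Without a budget, the run has the law of the $z_-$ run until pull $h+1$. So there are at most $h$ pulls with probability $1-\pi$.

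The actual adversary stops before exceeding $C$. By Markov's inequality, this changes the run with probability at most $h\mu_+(z_+-z_-)/C$. ∎
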